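\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat{\varepsilon}}
\newcommand{\hF}{\widehat{F}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hC}{\widehat{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{A Two-Moment Proof of the Coverage Bound for\\ Localized Spatial Conformal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
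Prediction intervals built from weighted spatial residuals cannot be justified by exchangeability. Jiang and Xie bound their conditional coverage gap under spatial mixing, by chaining the empirical distribution of the noise and comparing it with that of the residuals. We give a half-page proof that needs neither step. It computes the mean and variance of the residual distribution function and applies Chebyshev's inequality at four points. The resulting bound implies the original one term by term. We make explicit two conventions of the original analysis: the noise is independent of the design, and the lower quantile level is fixed. Counterexamples show that the inequality is false without either. For the width-minimizing level, a few more lines give our bound plus a term measuring dependence between test and calibration noise.
\end{abstract}

\section{Introduction}

A prediction at an unobserved site is most useful when it comes with an interval of known coverage. Conformal prediction provides one for exchangeable data. Spatial methods, however, give more weight to residuals that resemble the target, and those residuals are dependent, so a different argument is needed.

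\citet{jx} give such an argument for Localized Spatial Conformal Prediction (LSCP). In notation recalled below, their main theorem (Theorem 4.6 there) bounds the conditional coverage gap by
\begin{equation}\label{eq:jx}
4L\delta_n+6M_nn^{\frac{1+\gamma}{2}}+\bigl(4+2M+4\sqrt M g(b)\bigr)n^{-\frac{2\gamma}{3}}(\log_2n+2)^{\frac43}.
\end{equation}
Most of their proof is spent controlling two random distribution functions uniformly on the real line.

In this paper, we show that two moments of one of these functions are enough. Our contributions are the following.
\begin{itemize}
\item {\it A short proof:} We bound the gap by $4L\delta_n+2M_nn^{\frac{1+\gamma}{2}}+(\frac12+2\sqrt Mg(b))n^{-\gamma}$, which is at most \eqref{eq:jx} for every $n$. The only tools are the Cauchy--Schwarz and Chebyshev inequalities.
\item {\it The scope of the theorem:} The original analysis takes the predictor as pre-trained, treats the weights as constants, and takes the test noise to be independent of the test feature. It also replaces the width-minimizing level $\beta^*$ by a fixed level $\beta$. Our main theorem is proved in this setting. We show that \eqref{eq:jx} can fail outside it, so the most literal reading of the printed statement is false.
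\item {\it Extensions:} The same moments handle $\beta^*$, and predictors that depend on the noise, each with a corrected bound.
\end{itemize}

\subsection{Literature}

\paragraph{\it Coverage through uniform convergence.}
\citet{cwz} and \citet{xx} prove approximate validity for dependent data by comparing estimated scores with oracle scores whose empirical distribution converges uniformly. \citet{jx} adapt this plan to weighted spatial data, drawing on \citet{rio}. Theirs is the only earlier proof of \eqref{eq:jx} that we know.

\paragraph{\it Coverage through a single quantile.}
Trapping a sample quantile between two fixed thresholds is a textbook device \citep[Section 2.3]{serfling}, and we claim no credit for it. The results closest to ours in this direction are the time-series bounds of \citet{zcwa,zcwb}, discussed in Section~\ref{sec:compare}. For $\beta^*$ we use the classical cubic comparison between the Kolmogorov and Cram\'er--von Mises distances, usually attributed to \citet{cb}. We prove the forms of both that we need.

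\paragraph{\it Coverage through approximate exchangeability.}
\citet{bcrt} and \citet{bp} bound the loss of coverage by total variation distances between rearranged samples. For spatial data, \citet{mao} recover exchangeability from random or infill sampling, and \citet{ss} from whitening. These results rest on hypotheses different from the ones used here.

\section{Problem setup}

We observe calibration pairs $(X_i,Y_i)=(X(s_i),Y(s_i))$ at random locations $s_1,\dots,s_n\in\R^d$, and the feature $X_{n+1}=X(s_{n+1})$ at a test location. Given $\alpha\in(0,1)$, we want an interval $\hC$ for the real response $Y_{n+1}$ whose \emph{conditional coverage gap}
\[
\bigl|\PP(Y_{n+1}\in\hC\mid X_{n+1})-(1-\alpha)\bigr|
\]
is small. The \emph{marginal coverage gap} is the same expression without the conditioning.

\section{Method}

\subsection{Background: The LSCP interval}

Take a pre-trained predictor $\hat f$, residuals $\he_i=Y_i-\hat f(X_i)$, and weights $\omega_1,\dots,\omega_n\ge0$ that sum to one. Define
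\[
\hF(y)=\sum_{i=1}^n\omega_i\mathbf 1\{\he_i\le y\},\qquad \hQ(p)=\inf\{y:\hF(y)\ge p\}.
\]
We will use the immediate implications
\begin{equation}\label{eq:q}
y<\hQ(p)\ \Rightarrow\ \hF(y)\le p,\qquad\qquad y>\hQ(p)\ \Rightarrow\ \hF(y)\ge p.
\end{equation}
The interval with lower level $\beta\in[0,\alpha]$ is
\[
\hC_\beta=\bigl[\hat f(X_{n+1})+\hQ(\beta),\ \hat f(X_{n+1})+\hQ(1-\alpha+\beta)\bigr],
\]
and $\beta^*$ denotes a level that minimizes its width.

\subsection{Proposed argument: Centering the residual distribution}

Once the design is fixed, each residual is a noise variable plus a constant. Adding constants does not change mixing coefficients, so the variance of $\hF(y)$ can be bounded directly. The estimation error enters only through the mean of $\hF(y)$, where Lipschitz continuity controls it. We therefore compare $\hF$ with its own mean, at one point on each side of each endpoint.

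\subsection{Comparison with related proofs}\label{sec:compare}

Table~\ref{tab} sets the two proofs side by side.

\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}\label{tab}
\begin{tabular}{p{0.19\linewidth}p{0.42\linewidth}p{0.29\linewidth}}
\toprule
 & \citet{jx} & This paper\\ \midrule
Estimation error & discard large errors, then compare two empirical distributions uniformly & shift of a mean\\ \midrule
Sampling error & dyadic chaining, with random signs to sum variances over each partition & variance at one point\\ \midrule
Random locations & concentration of the sum of mixing coefficients & its expectation\\ \midrule
Coverage & anti-concentration of the test rank on a high-probability event & Chebyshev at four points\\
\bottomrule
\end{tabular}
\end{table}

\citet[Theorem 1(i)]{zcwa} bound the marginal gap of split conformal prediction by $2/n+3(\Theta^2/4n)^{1/3}$, where $\Theta$ measures functional dependence. The second term equals $\min_{t>0}(t+v/t^2)$ for $v=\Theta^2/n$, the same trade-off as in Lemma~\ref{lem:end} below. Their scores are stationary and equally weighted. \citet[Theorem 1]{zcwb} allow an estimation error measured in the supremum norm. Here the residuals are weighted and not identically distributed, and their errors are controlled only in mean square. Centering $\hF$ at its own mean deals with all three at once.

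\section{Theoretical results}

\subsection{Setting}

The responses follow the additive model $Y(s)=f(X(s))+\eps(s)$, where $\eps$ is a measurable random field. Write $\eps_i=\eps(s_i)$ and
\[
e_i=\he_i-\eps_i=f(X_i)-\hat f(X_i),\qquad 1\le i\le n+1.
\]

\subsection{Preliminary}\label{sec:prelim}

\paragraph{\it Stochastic design.}
The \emph{design} $\D$ is the $\sigma$-field generated by the $n+1$ locations and features, the weights, and $\hat f$. Throughout this section we adopt the convention that
\begin{equation}\label{eq:ind}
\text{the noise field $\eps$ is independent of $\D$.}
\end{equation}
The weights may depend on all locations and features in any way, as kernel and nearest-neighbor weights do.

Condition \eqref{eq:ind} is not among the numbered assumptions of \citet{jx}. Their variance bound, however, treats the weights as constants, their final step discards the conditioning on $X_{n+1}$, and their $\hat f$ is pre-trained. Section~\ref{sec:ex-ind} shows that \eqref{eq:jx} can fail if any one of the features, the weights or the predictor depends on the noise.

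\paragraph{\it Spatial mixing.}
Following \citet{lahiri}, let $\alpha_{\rm mix}(a;b)$ be the supremum of $|\PP(A_1\cap A_2)-\PP(A_1)\PP(A_2)|$ over events $A_k$ determined by the noise on sets $T_k$ of the following kind. For $d=1$, they are $T_1=(x-b,x]$ and $T_2=[y,y+b)$ with $y>x+a$. For $d\ge2$, they are at distance at least $a$, and each is a union of three cubes of total volume at most $b$.

Suppose that $\alpha_{\rm mix}(a;b)\le\alpha_1(a)g(b)$ for all $a,b>0$, where $g$ is nondecreasing and $\alpha_1$ is nonincreasing, left continuous and vanishes at infinity. Letting $a\uparrow|s-s'|$ gives, for any fixed $b$ and all $y,y'$,
\begin{equation}\label{eq:cov}
\bigl|\Cov\bigl(\mathbf 1\{\eps(s)\le y\},\mathbf 1\{\eps(s')\le y'\}\bigr)\bigr|\le\alpha_1(|s-s'|)\,g(b).
\end{equation}
If locations can coincide, $\alpha_1(0)$ is chosen so that \eqref{eq:cov} also holds for $s=s'$. We use mixing only through \eqref{eq:cov}.

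\subsection{Assumptions}

The three assumptions are those of \citet{jx}, with $L$ written for their $L_{n+1}$.

\begin{assumption}[Weight decay]\label{aw}
We have $\max_i\omega_i\le M_n$, where $M_n=o(n^{-\frac{1+\gamma}{2}})$ for some $\gamma>0$.
\end{assumption}

The rate serves only to make the bound tend to zero.

\begin{assumption}[Estimation quality]\label{ae}
We have $\sum_{i=1}^ne_i^2\le\delta_n^2/M_n$ and $|e_{n+1}|\le\delta_n$.
\end{assumption}

As in \eqref{eq:jx}, $M_n$ and $\delta_n$ are numbers. If they vary with the design, the same proofs give our bounds with their conditional expectations given $X_{n+1}$ in their place.

\begin{assumption}[Stationarity and spatial mixing]\label{am}
The field $\eps$ is stationary and mixing in the sense above, and its marginal distribution function $F$ is $L$-Lipschitz. For distinct $i,j\le n$, we have $\E\,\alpha_1(|s_i-s_j|)^2\le M/n^2$.
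\end{assumption}

In statements conditional on $X_{n+1}$, this expectation is also conditional on $X_{n+1}$. That changes nothing when the locations are drawn independently of one another and of the fields. We assume nothing about the distance from the test location to the calibration locations.

\subsection{Coverage guarantee}

A subscript $\D$ denotes conditioning on the design. The first lemma records the two moments of $\hF$.

\begin{lemma}[Mean and variance]\label{lem:mom}
Under Assumptions \ref{aw}--\ref{am}, $G(y)=\E_\D\hF(y)$ and $H(y)=\PP_\D(\he_{n+1}\le y)$ are continuous distribution functions, and for every $y$,
\[
|G(y)-H(y)|\le2L\delta_n,\qquad
\Var_\D\hF(y)\le v:=M_n^2\Bigl(\frac n4+g(b)\sum_{i\ne j\le n}\alpha_1(|s_i-s_j|)\Bigr).
\]
\end{lemma}

The second turns them into a statement about one endpoint of the interval.

\begin{lemma}[One endpoint]\label{lem:end}
Under Assumptions \ref{aw}--\ref{am}, let $p\in[0,1]$, $t>0$ and $r=2L\delta_n+t+v/t^2$. Then
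\[
p-r\le\PP_\D\bigl(\he_{n+1}<\hQ(p)\bigr)\le\PP_\D\bigl(\he_{n+1}\le\hQ(p)\bigr)\le p+r.
\]
\end{lemma}

Subtracting the two endpoints gives the main theorem.

\begin{theorem}[Conditional coverage guarantee]\label{thm}
Under Assumptions \ref{aw}--\ref{am}, let $\alpha\in(0,1)$, and let $\beta\in[0,\alpha]$ be fixed or determined by the design. For every $n$, almost surely,
\[
\bigl|\PP(Y_{n+1}\in\hC_\beta\mid X_{n+1})-(1-\alpha)\bigr|\le B_n:=4L\delta_n+2M_nn^{\frac{1+\gamma}{2}}+\Bigl(\frac12+2\sqrt Mg(b)\Bigr)n^{-\gamma}.
\]
In particular, the gap is at most \eqref{eq:jx}.
\end{theorem}

Averaging over $X_{n+1}$ gives the marginal version.

\begin{corollary}[Marginal coverage]
In the same setting, $|\PP(Y_{n+1}\in\hC_\beta)-(1-\alpha)|\le B_n$.
\end{corollary}

The proof uses $t=M_nn^{(1+\gamma)/2}$ only to match \eqref{eq:jx}. With equal weights, $t=n^{-1/3}$ gives a gap of $4L\delta_n+O(n^{-1/3})$. The best choice of $\gamma$ in \eqref{eq:jx} gives $n^{-2/7}$ up to logarithms.

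The next two results are not needed for Theorem~\ref{thm}. Given $\D$, let $\eta$ be the total variation distance between the law of $(\eps_1,\dots,\eps_{n+1})$ and the law obtained when $\eps_{n+1}$ is replaced by an independent copy.

\begin{proposition}[Optimized level]\label{prop:opt}
Under Assumptions \ref{aw}--\ref{am}, let $\beta\in[0,\alpha]$ be any measurable function of the design and the calibration residuals, such as $\beta^*$. The conditional coverage gap of $\hC_\beta$ is at most $B_n+\E[\eta\mid X_{n+1}]$.
\end{proposition}

Thus \eqref{eq:jx} holds for $\beta^*$ whenever $\E[\eta\mid X_{n+1}]\le4M_nn^{(1+\gamma)/2}$. Proposition~\ref{prop:counter} shows that some extra condition is necessary.

\begin{proposition}[Arbitrary predictor]\label{prop:pred}
Suppose that $\hat f$ is left out of $\D$ and may depend on the noise in any way. For every $h>0$, Theorem~\ref{thm} holds with the term $4L\delta_n$ replaced by $2L(\delta_n+h)+2\delta_n^2/h^2$.
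\end{proposition}

The choice $h=\delta_n^{2/3}$ gives the order $\delta_n^{2/3}$, as in \citet{xx}. The third example below shows that this order cannot be improved for such predictors.

\section{Examples}

This section shows that the qualifications in Theorem~\ref{thm} belong to the statement and do not come from our proof. Let $\Phi$ be the standard normal distribution function. Let $W(s)$ be the increment of a two-sided standard Brownian motion over $[s,s+1]$.

\subsection{Designs that depend on the noise}\label{sec:ex-ind}

Take $\eps(s)=\Phi(W(s))$ and $s_i=2i$, so that the $\eps_i$ are independent and uniform on $[0,1]$. Assumption~\ref{am} holds with $\alpha_1=\mathbf 1_{[0,1]}$ and $g=L=M=1$. Take $f=0$, $\gamma=1/2$, $\alpha=1/4$ and $\beta=1/8$. Unless stated otherwise, $X(s)=s$, $\omega_i=1/n$, $\hat f=0$ and $\delta_n=0$. In each case \eqref{eq:jx} equals $4\delta_n+o(1)$, and the target coverage is $3/4$.
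\begin{enumerate}
\item {\it Features.} Let $X(s)=\eps(s)$. The endpoints of the interval tend to $1/8$ and $7/8$, so the conditional coverage tends to $1$ when $X_{n+1}\in[1/4,3/4]$.
\item {\it Weights.} For even $n$, put weight $2/n$ on each of the $n/2$ smallest residuals. The interval lies below the sample median, so the coverage is at most $1/2+o(1)$. Hence the three assumptions alone cannot justify weights fitted to the calibration residuals, as the forest weights of the LSCP algorithm are.
\item {\it Predictor.} Fix $0<h<1/64$ and let $\delta_n=2h^{3/2}$. Choose $\hat f$ so that every calibration residual with $|\eps_i-7/8|<h$ is moved to $7/8-h$, and let $\hat f=0$ elsewhere. Then $n^{-1}\sum_{i\le n}e_i^2\to8h^3/3<\delta_n^2$. Reset $\hat f$ to zero on the event, of vanishing probability, where Assumption~\ref{ae} would fail. The upper endpoint tends to $7/8-h$, so the gap tends to $h>4\delta_n$.
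\end{enumerate}
The original proof reaches a term linear in $\delta_n$ by applying Assumption~\ref{ae} to $\sum|e_i|$ in place of $\sum e_i^2$. Lemma~\ref{lem:mom} obtains it from the assumption as stated, using \eqref{eq:ind}.

\subsection{The width-minimizing level}

If the noise has two well-separated modes of equal mass, the shortest $50\%$ interval lies in the mode that holds the majority of the residuals. The test noise can be weakly correlated with each residual and still tend to oppose their majority.

\begin{proposition}[Failure for $\beta^*$]\label{prop:counter}
Let $\alpha=1/2$. For every large odd $n$ there is a model satisfying \eqref{eq:ind} and Assumptions \ref{aw}--\ref{am}, with i.i.d.\ locations, equal weights and $\hat f=f$, in which \eqref{eq:jx} is less than $0.01$, while
\[
\PP(X_{n+1}=0)>0\qquad\text{and}\qquad\PP(Y_{n+1}\in\hC_{\beta^*}\mid X_{n+1}=0)<0.4.
\]
\end{proposition}

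The field in this example depends on $n$. It refutes the finite-sample inequality for $\beta^*$, and makes no claim about limits for a single fixed field.

\section{Conclusion}

The coverage bound of \citet{jx} follows, in a sharper form, from the mean and variance of the weighted residual distribution function. The short proof also shows which independence the theorem needs. A guarantee for weights learned from the calibration residuals would require further assumptions on the learning procedure.

\begin{thebibliography}{99}
\bibitem[Barber et~al.(2023)]{bcrt} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. Conformal prediction beyond exchangeability. \emph{Annals of Statistics}, 51:816--845, 2023.
\bibitem[Barber and Pananjady(2026)]{bp} R.~F. Barber and A.~Pananjady. Predictive inference for time series: why is split conformal effective despite temporal dependence? \emph{Algorithmic Learning Theory}, 2026. arXiv:2510.02471.
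\bibitem[Chernozhukov et~al.(2018)]{cwz} V.~Chernozhukov, K.~W\"uthrich and Y.~Zhu. Exact and robust conformal inference methods for predictive machine learning with dependent data. \emph{Conference on Learning Theory}, 732--749, 2018.
\bibitem[Choi and Bulgren(1968)]{cb} K.~Choi and W.~G. Bulgren. An estimation procedure for mixtures of distributions. \emph{Journal of the Royal Statistical Society B}, 30:444--460, 1968.
\bibitem[Jiang and Xie(2024)]{jx} H.~Jiang and Y.~Xie. Spatial conformal inference through localized quantile regression. arXiv:2412.01098, 2024.
\bibitem[Kolmogorov and Rozanov(1960)]{kr} A.~N. Kolmogorov and Yu.~A. Rozanov. On strong mixing conditions for stationary Gaussian processes. \emph{Theory of Probability and Its Applications}, 5:204--208, 1960.
\bibitem[Lahiri(2003)]{lahiri} S.~N. Lahiri. Central limit theorems for weighted sums of a spatial process under a class of stochastic and fixed designs. \emph{Sankhy\=a}, 65:356--388, 2003.
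\bibitem[Mao et~al.(2024)]{mao} H.~Mao, R.~Martin and B.~J. Reich. Valid model-free spatial prediction. \emph{Journal of the American Statistical Association}, 119:904--914, 2024.
\bibitem[Rio(2017)]{rio} E.~Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem[Sen and Saha(2026)]{ss} A.~B. Sen and A.~Saha. Conformal prediction for spatially dependent data via sequential whitening. arXiv:2610.10168, 2026.
\bibitem[Serfling(1980)]{serfling} R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.
\bibitem[Xu and Xie(2023)]{xx} C.~Xu and Y.~Xie. Conformal prediction for time series. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 2023. arXiv:2010.09107.
\bibitem[Zhai et~al.(2026a)]{zcwa} P.~S. Zhai, M.~Cheng and W.~B. Wu. Conformal coverage of time series: validity and inference. arXiv:2609.33868, 2026.
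\bibitem[Zhai et~al.(2026b)]{zcwb} P.~S. Zhai, M.~Cheng and W.~B. Wu. Valid and efficient split conformal regression for time series. arXiv:2609.33866, 2026.
\end{thebibliography}

\newpage
\appendix
\section{Proofs}

\subsection{The main theorem}

Given $\D$, the $s_i$, $\omega_i$ and $e_i$ are constants, and by \eqref{eq:ind} the noise field keeps its law.

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
We have $G(y)=\sum_{i\le n}\omega_iF(y-e_i)$ and $H(y)=F(y-e_{n+1})$, which are continuous distribution functions. Each is within $L\delta_n$ of $F(y)$, because $|e_{n+1}|\le\delta_n$ and, by Cauchy--Schwarz,
\[
\sum_{i\le n}\omega_i|e_i|\le\Bigl(\sum_{i\le n}\omega_ie_i^2\Bigr)^{1/2}\le\Bigl(M_n\sum_{i\le n}e_i^2\Bigr)^{1/2}\le\delta_n.
\]
Now expand the variance of $\hF(y)=\sum_{i\le n}\omega_i\mathbf 1\{\eps_i\le y-e_i\}$. Each weight is at most $M_n$, each indicator has variance at most $1/4$, and \eqref{eq:cov} bounds the covariances.
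\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:end}]
By continuity, choose $y_\pm$ with $G(y_\pm)=p\pm t$, except that $y_+=\infty$ if $p+t\ge1$ and $y_-=-\infty$ if $p-t\le0$. In all cases $G(y_+)\le p+t$ and $G(y_-)\ge p-t$. For finite thresholds, \eqref{eq:q} gives
\[
\hQ(p)>y_+\ \Rightarrow\ \hF(y_+)\le G(y_+)-t,\qquad
\hQ(p)<y_-\ \Rightarrow\ \hF(y_-)\ge G(y_-)+t.
\]
By Chebyshev's inequality, $\{\hQ(p)>y_+\}$ and $\{\hQ(p)<y_-\}$ each have $\PP_\D$-probability at most $v/t^2$. For an infinite threshold the event is empty. Hence
\begin{align*}
\PP_\D\bigl(\he_{n+1}\le\hQ(p)\bigr)&\le H(y_+)+v/t^2\le p+r,\\
\PP_\D\bigl(\he_{n+1}<\hQ(p)\bigr)&\ge H(y_-)-v/t^2\ge p-r,
\end{align*}
since $H$ is continuous and $|G-H|\le2L\delta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Given $\D$, the level $\beta$ is constant. By Lemma~\ref{lem:end},
\[
\PP_\D(Y_{n+1}\in\hC_\beta)=\PP_\D\bigl(\he_{n+1}\le\hQ(1-\alpha+\beta)\bigr)-\PP_\D\bigl(\he_{n+1}<\hQ(\beta)\bigr)
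\]
is within $2r$ of $1-\alpha$. Since $X_{n+1}$ is $\D$-measurable, the conditional gap is at most $2\E[r\mid X_{n+1}]$. By Assumption~\ref{am} and Cauchy--Schwarz, each $\alpha_1(|s_i-s_j|)$ has conditional mean at most $\sqrt M/n$, so
\[
\E[v\mid X_{n+1}]\le nM_n^2\Bigl(\frac14+\sqrt Mg(b)\Bigr).
\]
Taking $t=M_nn^{(1+\gamma)/2}$ gives $2\E[r\mid X_{n+1}]\le B_n$. Each term of $B_n$ is at most the corresponding term of \eqref{eq:jx}.
\end{proof}

\subsection{The extensions}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $I=\int(\hF-G)^2\,dG$, so that $\E_\D I\le v$ by Lemma~\ref{lem:mom}. For $p\in[0,1]$ put $u=G(\hQ(p))$. Whenever $G(y)$ lies strictly between $p$ and $u$, \eqref{eq:q} gives $|\hF(y)-G(y)|\ge|p-G(y)|$. Since $G$ is continuous, integrating over these $y$ gives $I\ge|u-p|^3/3$. By the AM--GM inequality for $t$, $t$ and $3I/t^2$, simultaneously for all $p$,
\[
|H(\hQ(p))-p|\le2L\delta_n+(3I)^{1/3}\le2L\delta_n+t+I/t^2.
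\]
Replacing $\eps_{n+1}$ by an independent copy changes $\PP_\D(Y_{n+1}\in\hC_\beta)$ by at most $\eta$. It then becomes $\E_\D[H(\hQ(1-\alpha+\beta))-H(\hQ(\beta))]$, which is within $2r$ of $1-\alpha$. Average over the design as in Theorem~\ref{thm}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pred}]
We discard large errors, as \citet{jx} do. The indices $i\le n$ with $|e_i|>h$ have total weight at most $\kappa=\delta_n^2/h^2$. Thus $\widetilde F(y)=\sum_{i\le n}\omega_i\mathbf 1\{\eps_i\le y\}$ satisfies
\[
\hF(y-h)-\kappa\le\widetilde F(y)\le\hF(y+h)+\kappa.
\]
Given $\D$, it has mean $F(y)$ and variance at most $v$. Choose $F(y_\pm)=p\pm(t+\kappa)$, with infinite thresholds as before. By \eqref{eq:q} and Chebyshev's inequality, $\{\hQ(p)>y_++h\}$ and $\{\hQ(p)<y_--h\}$ each have probability at most $v/t^2$. Since $|e_{n+1}|\le\delta_n$, Lemma~\ref{lem:end} follows with $r=L(\delta_n+h)+\kappa+t+v/t^2$. Conclude as in Theorem~\ref{thm}.
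\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\emph{The model.} Let $N=\lfloor n^{0.9}\rfloor$ and $A=\{0\}\cup\{10\cdot3^k:1\le k\le N\}$. A nonzero difference $a-a'$ of elements of $A$ determines the pair $(a,a')$. Put $c_0=-1/\sqrt2$ and $c_a=1/\sqrt{2N}$ for $a\ne0$, so that $\sum_ac_a^2=1$. On $\R$ define
\[
Z(s)=\sum_{a\in A}c_aW(s+a),\qquad \eps(s)=2\Phi(|Z(s)|)\sign Z(s).
\]
The process $Z$ is stationary and Gaussian with unit variance. So $\eps$ is stationary and uniform on $[-2,-1]\cup[1,2]$, and $L=1/2$. Draw $s_1,\dots,s_{n+1}$ uniformly from $A$, independently of each other and of $W$. Take $X(s)=s$, $\hat f=f=0$, $\delta_n=0$, $\omega_i=M_n=1/n$, $\gamma=0.9$ and $b=1$.

\emph{Mixing.} For two jointly Gaussian families, the strong mixing coefficient is at most the supremum of the correlations between finite linear combinations from each \citep{kr}. Let $\xi$ and $\xi'$ be such combinations of $Z$ on $(x-2,x]$ and $[y,y+2)$, where $y>x+1$. Write $\xi=\sum_ac_a\xi_a$, where $\xi_a$ is the same combination of $W(\cdot+a)$. The $\xi_a$ are i.i.d., so $\Var\xi_a=\Var\xi$. The same holds for $\xi'$.

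The variables $\xi_a$ and $\xi'_{a'}$ are independent unless $a-a'\in(y-x-1,\,y-x+5)$. At most one pair qualifies, and it has $a\ne a'$, so $|c_ac_{a'}|\le N^{-1/2}$. The correlation of $\xi$ and $\xi'$ is therefore at most $N^{-1/2}$. Also, $Z$ has dependence range $R=1+\max A$. Hence, for any $\lambda>0$, the mixing condition holds with
\[
\alpha_1=\lambda^{-1}\bigl(\mathbf 1_{[0,1]}+N^{-1/2}\mathbf 1_{(1,R]}\bigr),\qquad
g=\lambda\bigl(\mathbf 1_{(0,2)}+N^{1/2}\mathbf 1_{[2,\infty)}\bigr).
\]
Since $\PP(s_i=s_j)\le1/N$, we have $\E\,\alpha_1(|s_i-s_j|)^2\le2/(\lambda^2N)$. Take $\lambda=n\sqrt{2/N}$. Then Assumption~\ref{am} holds with $M=1$ and $g(1)=O(n^{0.55})$, so \eqref{eq:jx} is $O(n^{-0.05}\log^{4/3}n)$ and tends to zero. (At other sample sizes, the same field satisfies Assumption~\ref{am} with $M=1$ if the locations are uniform on a long enough interval.)

\emph{The shortest interval.} Since $n$ is odd, one of the modes $[-2,-1]$ and $[1,2]$ contains more than half of the residuals. Taking $\beta$ small and positive in the first case, or $\beta=1/2$ in the second, gives width at most $1$. Every $\hC_\beta$ contains at least half of the residuals, so $\hC_{\beta^*}$ meets the majority mode and misses the other. On $\{s_{n+1}=0\}$, coverage therefore requires $Z(0)$ to have the same sign as $S=n^{-1}\sum_{i\le n}\sign Z(s_i)$. The pair $(Z(0),S)$ is independent of $s_{n+1}$.

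\emph{The limit.} By uniqueness of differences, $\Cov(Z(a),Z(a'))=c_ac_{a'}$ for distinct $a,a'\in A$. We may thus represent $Z(a)=c_aV+\sqrt{1-c_a^2}\,V_a$ for $a\in A$, with independent standard normal $V$ and $V_a$. Given $V$ and $V_0$, the signs of $Z(a)$ for $a\ne0$ are i.i.d.\ with mean
\[
2\Phi\bigl(V/\sqrt{2N-1}\bigr)-1\sim V/\sqrt{\pi N}.
\]
Given the field, $S$ has mean $(N+1)^{-1}\sum_{a\in A}\sign Z(a)$ and variance at most $1/n=o(1/N)$. The central limit theorem, applied conditionally on $(V,V_0)$, now yields
\[
\bigl(Z(0),\sqrt N\,S\bigr)\ \xrightarrow{d}\ \bigl((V_0-V)/\sqrt2,\ V/\sqrt\pi+V'\bigr),
\]
where $V'$ is another independent standard normal. The limit is a centered Gaussian pair with correlation $\rho=-(2\pi+2)^{-1/2}$. Its signs agree with probability $\frac12+\frac1\pi\arcsin\rho<0.39$, which proves the claim for large $n$.
\end{proof}

\end{document}
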